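# Teaching Every Circuit to an Unknown Learner, Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning Boolean circuits from random examples is intractable under standard assumptions. Trimbach and Littman proposed that a teacher can remove this difficulty by filtering examples over a series of rounds, without changing a label or observing the learner. We study what such a teacher can achieve when it knows only that, in each round, the learner does nearly as well as the best simple rule over what it has already learned. Under the gate-by-gate curriculum, the error of such a learner can grow exponentially with depth. We show that this growth is avoidable. Every circuit of size $s$ has one explicit curriculum of $O(s^2/\epsilon^2)$ rounds that reaches error $\epsilon$ under every distribution. It works for every learner whose excess error per round is $O(\epsilon^2/s)$ relative to a fixed, polynomially large family of halfspaces. For rules with only six inputs, quasi-polynomial resources suffice. In contrast, if the learner comes only within a constant factor of the best rule, no polynomial curriculum teaches beyond logarithmic depth, even with relabeling. For rules of bounded fan-in, the teachable concepts are then exactly those with polynomial-size formulas.

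## 1 Introduction

In the PAC model (Valiant, 1984), a learner receives random labeled examples and nothing else. Under cryptographic assumptions, this is too little to learn even Boolean formulas efficiently (Kearns and Valiant, 1994). A teacher can help by dividing a hard concept into easy ones. The IMPACT model of Trimbach and Littman (2019) asks how little power such a teacher needs. In each round the teacher withholds some examples, and the learner fits a simple hypothesis to the rest and keeps it as a new attribute. The teacher cannot create or relabel examples, and it receives no feedback.

These restrictions are meant to prevent collusion, so that success does not rest on a private agreement with one learner. The strongest form of this goal is a single curriculum that works for *every* learner that is good at simple problems. We ask whether such a curriculum exists.

The obstacle is the accumulation of error. Suppose the two arguments of a gate were learned with errors $e_L$ and $e_R$. A learner with excess error $\alpha$ then learns the gate with error at most $e_L+e_R+\alpha$. Trimbach and Littman unroll this inequality into a sum over gates. That is valid for trees, but in a circuit the sum runs over paths, of which there may be exponentially many.

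This loss is real, as Section 6 shows. A learner may be right where its attributes are wrong and spend the saving on new mistakes elsewhere. The teacher cannot filter those mistakes out, since it never sees them. Voting over repeated lessons does not remove them, since the learner may make the same mistakes each time.

We prove three results.

1. **Every circuit can be taught** (Theorem 1). We change the gate-by-gate curriculum in three ways: teach both values of each gate, discard most positive examples, and repeat. Excess error $O(\epsilon^2/s)$ relative to a small family of halfspaces then suffices, whatever the depth. The learner is otherwise arbitrary and may be hostile.
2. **Rules with six inputs suffice** at quasi-polynomial cost (Theorem 2). This curriculum teaches an algebraic encoding of the computation.
3. **A constant approximation factor limits teaching to logarithmic depth** (Theorem 3). This holds for every curriculum with polynomial resources. For rules of bounded fan-in it gives an exact characterization by formula size. A teacher with feedback faces no such limit.

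Whether feedback is needed therefore depends on whether the learner's guarantee is additive or multiplicative.

## 2 Related Work

The strongest teachers choose their examples freely. Teaching dimension (Goldman and Kearns, 1995) and its cooperative variants (Zilles et al., 2011) count the examples needed, without regard to computation. Dasgupta et al. (2019) consider a learner whose hypothesis class is unknown, and use interaction to find small teaching sets. Medvedev et al. (2026) make all circuits efficiently learnable by choosing the training distribution. Their distribution encodes the circuit, and a specially built learner decodes it.

A second kind of teacher draws random examples but supplies new labels. Rivest and Sloan (1994) teach any circuit by relabeling one gate at a time. They control error by designing a learner that keeps all consistent candidates and abstains when they disagree. Malach (2024) and Daniely (2026) supply many intermediate labels with each example and analyze particular training algorithms. The teacher of Trimbach and Littman (2019), which is also ours, is weaker than all of these. To our knowledge, no earlier result teaches general circuits to arbitrary approximate learners without feedback, even with relabeling. Rohatgi et al. (2025) study a different form of error amplification, in misspecified sequence prediction.

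Our proofs borrow several ideas. Reweighting one class to suppress false positives is used in reliable agnostic learning (Kalai, Kanade and Mansour, 2012). Lemma 1 is a potential argument of the kind used in multicalibration (Hébert-Johnson et al., 2018) and in networks of learners (Kearns, Roth and Ryu, 2025). The charging in Lemma 2 resembles the local-ratio method (Bar-Yehuda and Even, 1985). Lemma 3 is a standard arithmetization from interactive proofs (Fortnow and Lund, 1993; Goldwasser, Kalai and Rothblum, 2015). Kalai, Raz and Rothblum (2014) use related encodings to stop exponential error growth in no-signaling proofs.

## 3 Problem Descriptions

The target is a function $f:\{0,1\}^n\to\{0,1\}$, and examples come from an arbitrary distribution $\mathcal D$. A *circuit of size* $s\ge2$ is a sequence of gates $g_1,\dots,g_s$ with $g_s=f$. Each gate either copies an input bit or applies a binary Boolean operation to two earlier gates. Polynomial-size circuits include the three classes considered by Trimbach and Littman: formulas, threshold circuits and acyclic automata.

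The simple problems are described by a *base class* $\mathcal H$ of rules over $N$ Boolean attributes. A *literal* is an attribute or its negation. A *test* is a conjunction of at most five literals and at most one *count condition*. A count condition says that at least $\theta$ attributes in a given block of consecutive attributes equal $1$, where $0\le\theta\le N$. The empty test is always true. A *patch* is a rule
$$z\vee\varphi\qquad\text{or}\qquad z\wedge\neg\varphi,$$
where $z$ is a literal and $\varphi$ is a test. Thus a patch follows $z$ except where the test overrides it.

Let $\mathcal H_\#$ be the class of all patches, and let $\mathcal H_6$ consist of those without a count condition. Both classes have $N^{O(1)}$ members, and a rule in $\mathcal H_6$ reads at most six attributes.

Every patch is a halfspace. If $\varphi$ has literals $\ell_j$ and block $I$, then $z\vee\varphi$ is equivalent to
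$$\sum_{i\in I}z_i+(N+1)\sum_j(\ell_j-1)+6(N+1)z\ \ge\ \theta ,$$
and $z\wedge\neg\varphi$ is the negation of $\neg z\vee\varphi$.

## 4 A Framework for Teaching an Unknown Learner

A *lesson* is a function $\pi:\{0,1\}^n\to[0,1]$. The teacher keeps each example $(x,f(x))$ with probability $\pi(x)$. The loss of a hypothesis on this lesson is
$$L_\pi(h)=\mathbf E_{x\sim\mathcal D}\big[\pi(x)\,\mathbf 1\{h(x)\ne f(x)\}\big].$$
A *curriculum* is a sequence of lessons $\pi_1,\dots,\pi_R$, fixed before learning starts. In round $r$ the attributes are $(x_1,\dots,x_n,h_1(x),\dots,h_{r-1}(x))$, in that order. The learner outputs a function $h_r:\{0,1\}^n\to\{0,1\}$.

**Definition.** Let $C\ge1$ and $\alpha>0$. A learner is *$(C,\alpha)$-competent for $\mathcal H$* if in every round
$$L_{\pi_r}(h_r)\ \le\ C\cdot\min_{g\in\mathcal H}L_{\pi_r}\big(g(x,h_1,\dots,h_{r-1})\big)+\alpha .$$
A curriculum *teaches $f$ to error $\epsilon$* if $\Pr_{\mathcal D}[h_R\ne f]\le\epsilon$ for every such learner.

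Nothing else is assumed. The hypotheses need not belong to $\mathcal H$ or have short descriptions, and the learner may know $f$, $\mathcal D$ and all future lessons. Since the curriculum must succeed with an adversary, it cannot rely on collusion.

The loss $L_\pi$ is the error on the filtered distribution multiplied by the probability of keeping an example. The usual agnostic guarantee on the filtered distribution therefore implies competence with $C=1$. If every lesson keeps an inverse-polynomial fraction of the examples, the two conventions differ only by a polynomial factor in $\alpha$.

Competence is easy to achieve. Suppose each round filters $O((V+\log(R/\delta))/\alpha^2)$ fresh examples, and the learner minimizes training error over a class of VC dimension $V$ containing $\mathcal H$. By uniform convergence, it is $(1,\alpha)$-competent with probability at least $1-\delta$. In particular, exhaustive search over $\mathcal H_\#$ is a polynomial-time competent learner. Any other training procedure becomes competent if its output is compared with the rules in $\mathcal H_\#$ on held-out examples and the best candidate is kept.

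## 5 Algorithms and Analyses

Our two main curricula share one form, given in Figure 1. A *fact* is a Boolean function $a$ of the input, such as "gate 7 equals 0." The lesson for $a$ at *rate* $\rho_a\in(0,1]$ is
$$\pi_a=\rho_a\,f\,a+(1-f)(1-a).$$
It keeps the examples on which $a$ agrees with the label, which is the correlation filter of Trimbach and Littman. It then retains only a fraction $\rho_a$ of the positive ones.

A *syllabus* is a list of facts with rates. Its last entry, written $\star$, is the target $f$ at rate $\rho_\star=\epsilon/2$, where $0<\epsilon<1$. Every other entry has rate at most $\rho_\star/4$. Entries are treated as distinct even if they are the same function.

> **Figure 1. The general curriculum.**
> Input: a syllabus and an accuracy $\alpha$.
> 1. Set $P=\lceil1/\alpha\rceil$.
> 2. In each of the passes $p=1,\dots,P+1$, give the lessons of the syllabus in order.
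> 3. Give one unfiltered lesson, $\pi\equiv1$.

Fix a $(1,\alpha)$-competent learner for $\mathcal H_\#$ or $\mathcal H_6$, and put $\tau=2\alpha$. Through Section 5.2, probabilities are over $x\sim\mathcal D$ and an independent uniform pass $p\in\{1,\dots,P\}$. We write $h_a$ for the value at $x$ of the hypothesis learned for $a$ in pass $p$. The fact $a$ is *on* if $h_a=1$ and *true* if $a(x)=1$. Tests refer to the input bits and the hypotheses of pass $p$. Define
$$w_a=\rho_a\,f\,a-(1-f)(1-a),\qquad \mu=\Pr[f=1,\ h_\star=0].$$
The weight $w_a$ is the reduction in loss from turning $a$ on. It is $\rho_a$ for a true fact on a positive example, $-1$ for a false fact on a negative example, and $0$ otherwise.

The first lemma says that, in a typical pass, no patch improves a hypothesis by much.

**Lemma 1.** *For every entry $a$ and every test $\varphi$ allowed in the base class,*
$$\mathbf E[\varphi\,(1-h_a)\,w_a]\le\tau,\tag{1}$$
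$$\mathbf E[\varphi\,h_a\,w_a]\ge-\tau.\tag{2}$$
*Moreover, the final hypothesis has error at most $\mu+\epsilon/2+2\tau$.*

*Proof.* Up to a constant independent of $h$, the loss $L_{\pi_a}(h)$ equals $-\mathbf E_x[w_ah]$. Let superscripts denote passes. The patch $h_a^p\vee\varphi^p$ is available in pass $p+1$, so
$$L_{\pi_a}(h_a^{p+1})\le L_{\pi_a}(h_a^p)-\mathbf E_x[\varphi^p(1-h_a^p)w_a]+\alpha .$$
Average over $p$. The losses telescope and lie in $[0,1]$, so the left side of (1) is at most $\alpha+1/P\le\tau$. The patch $h_a^p\wedge\neg\varphi^p$ gives (2) in the same way.

Applying (2) to $\star$ with the empty test gives $\Pr[f=0,h_\star=1]\le\rho_\star+\tau$. Every $h_\star^p$ is available as a rule in the last round. The final error is therefore at most $\Pr[h_\star\ne f]+\alpha\le\mu+\rho_\star+2\tau$. ∎

It remains to bound $\mu$. A *witness* is a conjunction of at most three terms that is false on every negative example, where each term is an input literal or a syllabus fact other than $\star$. A contradiction is a witness, and so is a fact that implies $f=1$. A conjunction *fires* if its input literals hold and its facts are on.

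**Lemma 2.** *For a witness, let $E$ be the event that it fires and $h_\star=0$. Then*
$$\Pr[E,f=1]\le16\tau/\rho_\star\qquad\text{and}\qquad\Pr[E,f=0]\le16\tau .$$

*Proof.* Call these probabilities $e_+$ and $e_-$. Inequality (1) for $\star$, with the test that the witness fires, gives
$$\rho_\star e_+-e_-\le\tau.$$
Next apply (2), with test $\mathbf 1_E$, to each fact in the witness and add the results. On a positive example the weights sum to at most $3\rho_\star/4$. On a negative example in $E$ at least one of the facts is false, so the weights sum to at most $-1$. Hence
$$\tfrac34\rho_\star e_+-e_-\ge-3\tau.$$
Subtracting gives $\rho_\star e_+\le16\tau$, and then $e_-\le15\tau$. ∎

Call an outcome $(x,p)$ *clean* if $h_\star=0$ and no witness from a chosen list fires. Call it *dirty* if $h_\star=0$ and some listed witness fires. Lemma 2 says that dirty outcomes are rare. We will show that clean positive outcomes offer an improvement, so by Lemma 1 they are rare too. No error bound is passed from one gate to the next.

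### 5.1 Halfspace Rules

**Theorem 1.** *Let $f$ have a circuit of size $s$, and let $\alpha=\epsilon^2/(30000\,s)$. There is a curriculum of $O(s^2/\epsilon^2)$ rounds, depending only on the circuit and $\epsilon$, that teaches $f$ to error $\epsilon$ under every distribution to every $(1,\alpha)$-competent learner for $\mathcal H_\#$. Each filtering decision takes one evaluation of the circuit and one biased coin flip.*

*Proof.* Let $(i,c)$ be the fact "$g_i=c$." The syllabus is
$$(1,0),(1,1),(2,0),(2,1),\dots,(s,0),(s,1),\star,$$
with rate $\rho=\epsilon/8$ for every entry except $\star$.

A *case* $\gamma$ of gate $i$ is an assignment of values to its arguments. We view it as a conjunction of at most two facts, or as one input literal. Let $c(\gamma)$ be the value that the gate takes in this case. Each gate has at most four cases. We list at most $6s$ witnesses:

- $(i,0)\wedge(i,1)$ for each gate $i$;
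- $\gamma\wedge(i,1-c(\gamma))$ for each gate $i$ and each of its cases $\gamma$;
- the single fact $(s,1)$.

Let $W$ be the number of these that fire.

For a gate $i$ and a case $\gamma$, let $\varphi_{i,\gamma}$ test that $h_\star=0$, that $\gamma$ fires, that both facts of gate $i$ are off, and that
$$\sum_{j<i}\big(h_{(j,0)}+h_{(j,1)}\big)\ge i-1.\tag{3}$$
This uses at most five literals and one count condition. Put
$$G=\sum_{i,\gamma}\varphi_{i,\gamma}\,w_{(i,c(\gamma))}.$$
By (1), $\mathbf E[G]\le4s\tau$. We now bound $G$ from below. It vanishes when $h_\star=1$.

*Clean outcomes.* Each gate has at most one fact on. We claim that if each of the gates $1,\dots,k$ has a fact on, then these facts are all true. By induction, the true case of gate $k$ fires. Its false fact cannot be on, since that would complete a witness. This proves the claim.

If $\varphi_{i,\gamma}=1$, then (3) forces every earlier gate to have a fact on. By the claim, $\gamma$ is the true case, so its term in $G$ equals $\rho f$. Hence $G\ge0$.

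Suppose also that $f=1$. Some gate has no fact on, since otherwise the claim would show that the witness $(s,1)$ fires. For the first such gate and its true case, $\varphi_{i,\gamma}=1$. Hence $G\ge\rho$.

*Dirty outcomes.* If $f=1$, all weights are nonnegative and $G\ge0$. Suppose $f=0$, and let $i_1<\dots<i_k$ be the gates for which some $\varphi_{i,\gamma}$ equals $1$. At least $k-1$ gates before $i_k$ have no fact on. By (3) at $i_k$, at least $k-1$ gates have both facts on. Each of these is a firing witness, so $k\le W+1\le2W$. Hence $G\ge-4k\ge-8W$.

Taking expectations and applying Lemma 2 to each witness,
$$\rho\Pr[\text{clean},f=1]\le4s\tau+8\cdot6s\cdot16\tau=772\,s\tau .$$
Lemma 2 also gives $\Pr[\text{dirty},f=1]\le96s\tau/\rho_\star$. Therefore
$$\mu\le(6176+192)\,s\tau/\epsilon<0.43\,\epsilon .$$
By Lemma 1 the final error is below $\epsilon$. The number of rounds is $(2s+1)(P+1)+1=O(s^2/\epsilon^2)$. ∎

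Combined with exhaustive search, Theorem 1 is an IMPACT algorithm for all circuits with polynomial time and sample size. It applies equally to any learner that competes with all halfspaces. For such a learner the order within a pass is irrelevant, and extra rounds with arbitrary outputs may be inserted anywhere. The proof uses only that each pass competes with patches of the previous pass, and that the last round competes with the earlier hypotheses.

### 5.2 Rules of Bounded Fan-In

Condition (3) inspects the whole computation so far. A rule of bounded fan-in cannot do that. We replace the inspection by a random check on an encoding of the computation.

**Theorem 2.** *Let $f$ have a circuit of size $s$. For some $\alpha=\epsilon^3s^{-O(\log s)}$ there is a curriculum of $s^{O(\log s)}/\epsilon^3$ rounds, depending only on the circuit and $\epsilon$, that teaches $f$ to error $\epsilon$ under every distribution to every $(1,\alpha)$-competent learner for $\mathcal H_6$.*

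Let $m=\lceil\log_2s\rceil$ and $T=(s+1)(m+1)-1$. Let $\mathbb F$ be a field of prime order $q$, with $14T^4\le q\le28T^4$. For $u\in\mathbb F^m$, write $u[l\leftarrow\xi]$ for $u$ with coordinate $l$ replaced by $\xi$.

**Lemma 3.** *There are functions $V_0,\dots,V_T:\mathbb F^m\to\mathbb F^3$, depending on $x$, with the following properties.*

1. *$V_0=0$, and the second component of $V_T(u)$ is $f(x)$ for every $u$.*
2. *For each $t\ge1$ there are a coordinate $l_t$, an input index $\iota_t$ and a map $\Psi_t$, all independent of $x$, such that for every $u$ the function $A^*(\xi)=V_{t-1}(u[l_t\leftarrow\xi])$ is affine and*
$$V_t(u)=\Psi_t(u,A^*,x_{\iota_t}).$$

*Proof.* Identify gate indices with distinct points of $\{0,1\}^m$. Let $\chi_j$ be the multilinear polynomial that is $1$ at $j$ and $0$ at the other points of the cube. For $0\le i\le s$ put
$$M_i(u)=\sum_{j\le i}g_j(x)\chi_j(u).$$
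Let $j,k$ be the arguments of gate $i+1$. If that gate copies an input, or if $i=s$, take $j=k=s$. For $0\le l\le m$ define
$$V_{i,l}(u)=\big(M_i(u),\ M_i(u_1,\dots,u_l,j_{l+1},\dots,j_m),\ M_i(u_1,\dots,u_l,k_{l+1},\dots,k_m)\big).$$
Each component is multilinear in $u$. List these functions as $V_0,\dots,V_T$ by increasing $i$ and, for each $i$, by decreasing $l$. Property 1 holds because $M_0=0$ and $M_s(s)=f(x)$.

There are two kinds of step. For $l\ge1$, the value $V_{i,l-1}(u)$ is determined by the affine function $\xi\mapsto V_{i,l}(u[l\leftarrow\xi])$: evaluate its three components at $u_l$, $j_l$ and $k_l$ respectively.

For the other step, all components of $V_{i+1,m}(u)$ equal $M_i(u)+g_{i+1}(x)\chi_{i+1}(u)$. The value $g_{i+1}(x)$ is an input bit or a function of the last two components of $V_{i,0}(u)$. So $V_{i+1,m}(u)$ is determined by $u$, one input bit, and the affine function $\xi\mapsto V_{i,0}(u[1\leftarrow\xi])$. On arguments that arise from no $x$, define $\Psi_t$ arbitrarily. ∎

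The patches we use come in pairs. One turns on a fact at level $t$, and the other turns off a supporting fact at level $t-1$. A false conclusion is then almost always paid for by removing a false premise. The rates increase slightly with the level, so a true step makes a small gain.

*Proof of Theorem 2.* The syllabus consists of $\star$ and the $S=(T+1)q^{m+3}$ facts $(t,u,v)$, meaning "$V_t(u)=v$." Facts at level $t$ have rate $(1+t/T)\rho$, where $\rho=\epsilon/16$.

We list the witnesses $(t,u,v)\wedge(t,u,v')$ for $v\ne v'$, and the facts $(T,u,v)$ with $v_2=1$. There are at most $S^2$ of them. By Lemma 2,
$$\sigma:=\Pr[\text{dirty}]\le64S^2\tau/\epsilon.\tag{4}$$

We need two more consequences of Lemma 1. Fix $t$ and $u$, apply (2) with the test $h_\star=0$ to each fact $(t,u,v)$, and sum over $v$. Only one of these facts is true, so
$$\Pr[f=0,\ h_\star=0,\ \text{some false }(t,u,v)\text{ is on}]\le2\rho\mu+q^3\tau.\tag{5}$$
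Next, let $y_t(u)$ indicate that the true fact at $(t,u)$ is on, and let $\bar y_t$ be its average over $u$. The fact $(0,u,0)$ is always true, so (1) with the empty test gives
$$\rho\,\mathbf E[f\,(1-\bar y_0)]\le\tau.\tag{6}$$

*The paired patches.* Take $t\ge1$, a point $u$, elements $\xi_0,\xi_1,\xi_2\in\mathbb F$ with $\xi_1\ne\xi_2$, an affine map $A:\mathbb F\to\mathbb F^3$, and a bit $c$. Define the facts
$$b_i=\big(t-1,\ u[l_t\leftarrow\xi_i],\ A(\xi_i)\big)\quad(i=0,1,2),\qquad a=\big(t,\ u,\ \Psi_t(u,A,c)\big).$$
Let $E$ be the event that $h_\star=0$, $x_{\iota_t}=c$, all three $b_i$ are on, and $a$ is off. This is a conjunction of six literals. Apply (1) to $a$ and (2) to $b_0$, each with the other five literals as the test. Together they give
$$\mathbf E[\mathbf 1_E\,(w_a-w_{b_0})]\le2\tau .$$
With averages taken over independent uniform $u,\xi_0,\xi_1,\xi_2$, put
$$G=\sum_{t=1}^T\ \operatorname*{avg}_{u,\xi_0,\xi_1,\xi_2}\ \mathbf 1\{\xi_1\ne\xi_2\}\sum_{A,c}\mathbf 1_E\,(w_a-w_{b_0}).$$
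There are $q^6$ affine maps, so $\mathbf E[G]\le4Tq^6\tau$.

We bound $\mathbf E[G]$ from below. We have $G=0$ when $h_\star=1$, and $G\ge-2Tq^6$ always. Dirty outcomes therefore contribute at least $-2Tq^6\sigma$.

On a clean outcome, at most one fact is on at each level and point. Given $t,u$ and $\xi_1\ne\xi_2$, at most one map $A$ then has both $b_1$ and $b_2$ on, and this map does not depend on $\xi_0$. Let $A^*$ be the true map from Lemma 3. The terms with $\mathbf 1_E=1$ are of three kinds.

*(i) $A(\xi_0)\ne A^*(\xi_0)$.* Here $b_0$ is false, so $w_{b_0}=-(1-f)\le w_a$. The term is nonnegative.

*(ii) $A\ne A^*$ but $A(\xi_0)=A^*(\xi_0)$.* Distinct affine maps agree at no more than one point. So this occurs for at most one of the $q$ values of $\xi_0$, and at least one of $b_1,b_2$ is false and on. The term is at least $-2\rho$ if $f=1$ and at least $-1$ if $f=0$. By (5) at the points of $b_1$ and $b_2$, these terms contribute at least
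$$-\frac Tq\big(2\rho\mu+2(2\rho\mu+q^3\tau)\big)=-\frac{6T\rho\mu}{q}-2Tq^2\tau .$$

*(iii) $A=A^*$.* Both $a$ and $b_0$ are true, and the term equals $f\rho/T$. Fix a clean positive outcome, and let $\theta_t(u)$ be the average of $y_{t-1}(u[l_t\leftarrow\xi])$ over $\xi$. Excluding $\xi_1=\xi_2$ removes a fraction $1/q$ of the triples, so these terms total at least
$$\rho\Big(\operatorname*{avg}_{t,u}\,(1-y_t(u))\,\theta_t(u)^3-\frac1q\Big).$$
The true facts at level $T$ are witnesses, so $\bar y_T=0$. Since $(1-y)\theta\ge\theta-y$,
$$\operatorname*{avg}_{t,u}\,(1-y_t(u))\,\theta_t(u)\ \ge\ \frac1T\sum_{t=1}^T(\bar y_{t-1}-\bar y_t)=\frac{\bar y_0}{T}.$$
As $y_t(u)\in\{0,1\}$, Jensen's inequality shows that the total is at least $\rho(\bar y_0^3/T^3-1/q)$. Now use $\bar y_0^3\ge1-3(1-\bar y_0)$ and (6). Clean positive outcomes have probability between $\mu-\sigma$ and $\mu$, so these terms contribute at least
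$$\frac{\rho(\mu-\sigma)}{T^3}-3\tau-\frac{\rho\mu}{q}.$$

Combining all contributions,
$$\rho\mu\Big(\frac1{T^3}-\frac{6T+1}{q}\Big)\le9Tq^6\tau+3Tq^6\sigma .$$
The factor in parentheses is at least $1/(2T^3)$. By (4), $\mu=O(T^4q^6S^2\tau/\epsilon^2)$. Choose $\alpha$ to be a small constant multiple of $\epsilon^3/(T^4q^6S^2)$. Then $\mu+2\tau\le\epsilon/2$, and Lemma 1 bounds the final error by $\epsilon$. Since $T$ and $q$ are polynomial in $s$, we have $S=s^{O(\log s)}$, which gives the stated bounds. ∎

### 5.3 Learners with an Approximation Factor

Losses are at most $1$, so a $(1+\alpha/2,\alpha/2)$-competent learner is $(1,\alpha)$-competent. Theorem 1 therefore tolerates a factor $C=1+\Theta(\epsilon^2/s)$. We now show that a constant factor changes the answer.

The lower bound allows a stronger teacher. The curriculum may depend on $\mathcal D$, and round $r$ may use an arbitrary labeling $f_r$ in place of $f$.

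**Theorem 3.** *Let $\mathcal H$ be any base class with at most $K$ rules in each round. Let $C\ge1$ and $0<\alpha<1$, and let $\Delta$ be the least integer with*
$$1+C+\dots+C^\Delta\ge2/\alpha .$$
*Suppose an $R$-round curriculum, possibly with relabeling, teaches $f$ to error $\epsilon$ under $\mathcal D$ to every $(C,\alpha)$-competent learner for $\mathcal H$. Then there are a set $B$ of $O(C^2\log(2RK)/\alpha^2)$ inputs and a circuit $F$ of depth at most $\Delta$, built from constants and at most $R\Delta$ gates from $\mathcal H$, such that*
$$\Pr_{\mathcal D}[x\notin B,\ F(x)\ne f(x)]\le\epsilon+\alpha .$$

The proof constructs a learner that gives each input a depth limit, with each limit $C$ times as likely as the one before. A rule from $\mathcal H$ adds one level of depth, and the factor $C$ absorbs that advantage.

*Proof.* Put $\eta=\alpha/(2C+2)$ and $\beta=\eta^2/\ln(2R(K+2))$. Let $B$ be the set of inputs of probability greater than $\beta$, so that $|B|<1/\beta$. Let $L'_r$ be the loss of round $r$ counted only outside $B$.

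Define $h_r^{(0)}=0$. For $d\ge0$ define
$$h_r^{(d+1)}=g\big(x,h_1^{(d)},\dots,h_{r-1}^{(d)}\big),$$
where $g\in\mathcal H$ is chosen to minimize $L'_r$. Then $h_r^{(d)}$ has a circuit of depth at most $d$ with at most $Rd$ gates. Write $\ell_{r,d}=L'_r(h_r^{(d)})$.

Let $\lambda_d=C^d/(1+C+\dots+C^\Delta)$ for $0\le d\le\Delta$. Independently for each $x\notin B$, draw $U(x)$ from the distribution $\lambda$. The learner outputs
$$h_r(x)=\begin{cases}f_r(x)&x\in B,\\ h_r^{(U(x))}(x)&x\notin B.\end{cases}$$

Fix a round $r$ and a rule $g$, and let $\hat g=g(x,h_1,\dots,h_{r-1})$. The same $U(x)$ is used in all rounds. By the choice of $h_r^{(d+1)}$,
$$\mathbf E_U L'_r(\hat g)=\sum_{d=0}^\Delta\lambda_d\,L'_r\big(g(x,h_1^{(d)},\dots,h_{r-1}^{(d)})\big)\ge\sum_{d=0}^{\Delta-1}\lambda_d\,\ell_{r,d+1}.$$
Since $\lambda_0\le\alpha/2$ and $\lambda_{d+1}=C\lambda_d$,
$$\mathbf E_U L'_r(h_r)=\sum_{d=0}^\Delta\lambda_d\,\ell_{r,d}\le\frac\alpha2+C\,\mathbf E_U L'_r(\hat g).\tag{7}$$

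Consider all the quantities $L'_r(h_r)$ and $L'_r(\hat g)$, together with $Q=\Pr_{\mathcal D}[x\notin B,\ h_R\ne f]$. There are at most $R(K+2)$ of them. Each is a sum over $x\notin B$ of independent variables with ranges $[0,\mathcal D(x)]$, and $\sum_{x\notin B}\mathcal D(x)^2\le\beta$. By Hoeffding's inequality, each differs from its mean by more than $\eta$ with probability at most $2e^{-2\eta^2/\beta}$. By a union bound, some $U$ keeps all of them within $\eta$ of their means. Fix this $U$.

The learner has no loss on $B$. By (7), its loss in round $r$ is at most
$$\alpha/2+C\,L'_r(\hat g)+(C+1)\eta\ \le\ C\,L_{\pi_r}(\hat g)+\alpha$$
for every $g$. It is therefore competent, and so $Q\le\epsilon$. It follows that
$$\sum_{d=0}^\Delta\lambda_d\Pr_{\mathcal D}[x\notin B,\ h_R^{(d)}\ne f]=\mathbf E_UQ\le\epsilon+\eta .$$
Take $F=h_R^{(d)}$ for the best $d$. ∎

For $C=1$ the theorem gives $\Delta\le2/\alpha$. So the accuracy must improve at least in inverse proportion to the depth needed to approximate the target, while Theorem 1 asks for inverse proportion to its size. For a constant $C>1$ the theorem gives $\Delta=O(\log(2/\alpha))$.

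Call a family $(f_n)$ *polynomially teachable* for $(\mathcal H,C)$ if there is a polynomial $p$ with the following property. For every $n$ and $\mathcal D$, some curriculum of at most $p(n)$ rounds teaches $f_n$ to error $1/4$ to every $(C,1/p(n))$-competent learner.

**Corollary 4.** *The following hold whether or not relabeling is allowed.*

1. *A family is polynomially teachable for $(\mathcal H_\#,1)$ if and only if it has polynomial-size circuits.*
2. *If it is polynomially teachable for $(\mathcal H_\#,C)$ with a constant $C>1$, then it has threshold circuits of polynomial size and depth $O(\log n)$.*
3. *Let $C>1$ be constant. Let $\mathcal H$ have bounded fan-in and contain the AND and OR of any two literals. A family is polynomially teachable for $(\mathcal H,C)$ if and only if it has polynomial-size formulas.*

*Proof.* For necessity, we may assume $\alpha\le1/20$. Add a lookup table for $B$ to the circuit from Theorem 3. For every $\mathcal D$, this gives a polynomial-size circuit of the stated type with error at most $0.3$. In part 3 we use the fact that bounded fan-in and depth $O(\log n)$ give a polynomial-size formula.

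By the minimax theorem, some distribution over these circuits errs with probability at most $0.3$ on every input. By Hoeffding's inequality and a union bound, a majority of $O(n)$ of them computes $f_n$ exactly. Majority has polynomial-size formulas, so this step preserves each of the three types.

Sufficiency in part 1 is Theorem 1. For part 3, a polynomial-size formula has an equivalent formula of depth $d=O(\log n)$ with binary AND and OR gates over literals (Spira, 1971). Teach its gates once, children first, each at rate $1$. Represent each leaf by the literal itself. Monotonicity of AND and OR gives the following property of a gate $g$ with children $a,b$:

> $(*)$ Suppose $g(x)=f(x)$, and suppose $h_v(x)=f(x)$ for each child $v$ with $v(x)=f(x)$. Then the gate applied to $h_a(x),h_b(x)$ outputs $f(x)$.

The losses on the respective lessons therefore satisfy $e_g\le C(e_a+e_b)+\alpha$, and they are zero at the leaves. The lesson at the root is unfiltered, so the final error is at most $(2C+1)^d\alpha$. An inverse-polynomial $\alpha$ suffices. ∎

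The barrier comes from the absence of feedback. The next proposition adapts the union bound of Rivest and Sloan (1994) to filtering.

**Proposition 5.** *Let $f$ have a circuit of $s$ binary AND and OR gates over literals, and let $\mathcal H$ contain these gates. For every $C$, a filtering teacher that sees the earlier hypotheses can teach $f$ to error $s\alpha$ in $s$ rounds to every $(C,\alpha)$-competent learner.*

*Proof.* Call $x$ *spoiled* once some hypothesis has erred on it in a lesson that kept it. Teach the gates in order. For gate $g$, keep the unspoiled $x$ with $g(x)=f(x)$. By $(*)$, some rule has zero loss, so the round spoils probability at most $\alpha$. The final hypothesis is correct on every input that is never spoiled. ∎

Thus feedback is necessary for teaching circuits efficiently to constant-factor learners of bounded fan-in, unless all polynomial-size circuits have polynomial-size formulas.

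### 5.4 Comparison to Previous Work

Table 1 compares the ways of making general circuits learnable. The earlier guarantees concern a learner chosen together with the teacher. Theorem 1 fixes the curriculum first and then holds for all distributions and all competent learners. It uses more rounds than gate-by-gate teaching, and a richer base class than two-input gates.

| | Teacher | Learner | Control of error |
|---|---|---|---|
| Rivest and Sloan (1994) | relabels | one that abstains | learner's own reliability |
| Trimbach and Littman (2019) | filters | simple learner in each round | recursion over gates, polynomial for trees |
| Daniely (2026) | gives many labels per example | layerwise residual network | capacity of the network |
| Medvedev et al. (2026) | chooses the distribution | purpose-built decoder | circuit is transmitted |
| Theorem 1 | filters | any competent learner | design of the curriculum |

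*Table 1. Approaches to teaching general circuits.*

## 6 A Parity Example

We finish by showing that the exponential growth described in the introduction occurs. Consider the gate-by-gate curriculum, which teaches each gate $g$ once from the examples with $g=f$. The argument is the same, after complementing, if the teacher uses the examples with $g\ne f$.

**Proposition 6.** *For every $d\ge1$ there are a circuit of size $O(d)$, a distribution, and a learner that is $(1,2^{-d})$-competent for all two-input rules, such that the gate-by-gate curriculum ends with error above $0.4$.*

*Proof.* Let $\alpha=2^{-d}$. The inputs are independent. They consist of uniform bits $x_{i,1},x_{i,2},x_{i,3}$ and biased bits $\nu_i$, for $0\le i\le d+1$. Write $\zeta_i=\nu_0\oplus\dots\oplus\nu_i$. Let $\Pr[\nu_0=1]=\alpha$, and for $i\ge1$ give $\nu_i$ the same law as $\zeta_{i-1}$. Then
$$1-2\Pr[\zeta_i=1]=(1-2\alpha)^{2^i}.$$

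The circuit begins with $u=x_{0,1}\oplus x_{0,2}$ and $g_0=u\oplus x_{0,3}$. For $i\ge1$ it continues with
$$a_{i,1}=g_{i-1}\oplus x_{i,1},\quad a_{i,2}=a_{i,1}\oplus x_{i,2},\quad a_{i,3}=a_{i,2}\oplus x_{i,3},\quad g_i=a_{i,3}\oplus g_{i-1},$$
and it stops at $f=a_{d+1,3}$. For the gates $u$, $g_i$ and $a_{i,j}$, the learner returns $u$, $g_i\oplus\zeta_i$ and $a_{i,j}\oplus\nu_i$ respectively. Its final error is $\Pr[\zeta_d=1]\ge(1-e^{-2})/2>0.4$.

To check competence, first consider predicting a gate with no filtering. Every attribute is a parity of uniform bits plus a parity of biased bits. If the uniform parts of two attributes do not span the gate, then the pair is independent of it and every rule on the pair has error $1/2$.

Only the gate's own two arguments span it. This is immediate for $u$. For $g_0$ and $a_{i,j}$, one attribute must be the newly introduced input, which determines the other. For $g_i=x_{i,1}\oplus x_{i,2}\oplus x_{i,3}$ with $i\ge1$, one attribute must be $x_{i,3}$ or the hypothesis for $a_{i,3}$. The first choice would need an attribute with uniform part $x_{i,1}\oplus x_{i,2}$, and none exists. The second needs the hypothesis for $g_{i-1}$.

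The two arguments have linearly independent uniform parts, so their values are independent of the biased bits. The best rule on them is therefore their XOR. Its error is $0$ for $u$ and $g_0$, $\Pr[\nu_i=1]$ for $a_{i,j}$, and $\Pr[\zeta_i=1]$ for $g_i$ with $i\ge1$. The learner matches this error everywhere except at $g_0$, where it exceeds it by $\alpha$.

Filtering leaves these error rates unchanged. Before the last block, the event $g=f$ involves all three bits $x_{d+1,j}$, while any two attributes involve at most two of them. The event is thus independent of the gate, the pair and the biased bits taken together. Within the last block, the event involves only inputs on which neither the gate nor any earlier hypothesis depends. ∎

## 7 Conclusion

A teacher who only withholds examples can teach any polynomial-size circuit to a learner it never observes and knows almost nothing about. The curriculum is close to the one Trimbach and Littman proposed, with both values of each gate taught, most positive examples discarded, and the lessons repeated. What matters about the learner is the form of its guarantee. A small additive excess error permits polynomial depth, while a constant multiplicative factor permits only logarithmic depth.

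Two questions remain open. We do not know whether the quasi-polynomial bound for six-input rules can be made polynomial. We also do not know which concepts can be taught to additive learners that compete only with two-input gates.
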